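# Privately Answering Partially Disclosed Classification Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private curator can answer any number of classification queries for every class of finite VC dimension, provided that each query is disclosed in full. If queries disclose nothing, the curator has to publish a classifier, which requires finite Littlestone dimension. We determine what happens in between. A query $(x,z)$ discloses only $x$, and it is answered by a classifier for the hidden part $z$.

Let $d$ be the VC dimension of the class, and let $L$ be the largest Littlestone dimension that remains after $x$ is fixed. We show that $\tilde O\big(d^2L^4/(\epsilon\alpha^7)\big)$ examples suffice to answer *any* number of i.i.d. queries online, with $(\epsilon,\delta)$-privacy and agnostic excess error $\alpha$. If $d$ or $L$ is infinite, not even one query can be answered. The same condition characterizes learning when only some features of each record are protected. The upper bound holds for every Boolean loss, including tasks with many correct answers per query. The corresponding statement for pure privacy is false: one query can cost $O(1/\epsilon)$ examples while $m$ queries cost $\Theta(m/\epsilon)$.

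## 1 Introduction

We study a curator who holds a private sample of $n$ i.i.d. labeled examples and serves a stream of classification queries from the same distribution. The whole sequence of answers must be differentially private, and its error should be close to that of the best hypothesis in a class $\mathcal H$. Nandi and Bassily [NB20] showed that this is possible for every class of finite VC dimension, with $n$ independent of the number of queries. In their model each user hands over an entire feature vector, which is then treated as public.

A user's features are often as sensitive as the training records. If users reveal nothing, the curator must release a classifier for them to evaluate themselves. That is private learning, which is possible exactly when the Littlestone dimension is finite [ALMM19, BLM20]. It already fails for thresholds. So we ask: *how much of a query has to be disclosed?*

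Write a feature vector as $(x,z)$. The user sends $x$, receives a classifier for $z$, and applies it locally. The curator never sees the user's $z$ or label. Training records are protected in full. The *slice* of $\mathcal H$ at $x$ is $\mathcal H_x=\{h(x,\cdot):h\in\mathcal H\}$, and we put
$$d=\mathsf{VC}(\mathcal H),\qquad L=\sup_x \mathsf{Ldim}(\mathcal H_x).$$
With full disclosure $L\le1$. With no disclosure $L=\mathsf{Ldim}(\mathcal H)$.

For an intermediate example, let $x\in\mathbb Q^p$ and $z\in\mathbb Q^b$. Consider rules that accept when $x$ lies in a halfspace and $z$ satisfies an affine equation whose coefficients are affine in $x$. This class has infinite Littlestone dimension and infinite slices, so neither of the results above applies. It has $d=O(pb)$ and $L\le b+1$.

### Main results

- **Any number of queries.** A private sample of size $\tilde O(d^2L^4/(\epsilon\alpha^7))$ suffices to answer arbitrarily many queries online (Theorem 4.2). The excess error is $\alpha$, with no multiplicative factor on the approximation error. The bound does not depend on the size of the domain or on any dual dimension. After $\tilde O(d/\alpha)$ queries the curator can publish a member of $\mathcal H$.
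- **A characterization.** One query can be answered privately if and only if any number can, and both are equivalent to $d,L<\infty$ (Theorem 5.1). This condition also characterizes learning when $x$ is public in every training record and only $z$ and the label are protected.
- **General losses.** The upper bound holds for any Boolean loss, with $d$ and $L$ measured on the loss class. For instance, suppose answers are $b$-bit strings and each example specifies which strings are acceptable. Then $L\le b$, so the sample size is polynomial in $d$ and the answer length.
- **Pure privacy is different.** For every $m$ there is a class with $d\le5$ and $L\le1$ for which one query costs $O(1/\epsilon)$ examples and $m$ queries cost $\Omega(m/\epsilon)$ under pure privacy (Theorem 5.2). For these classes basic composition is optimal.

Our algorithms are not computationally efficient, and we do not claim that the exponents are optimal.

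**Techniques:** We extend a Littlestone class by certain majority votes and give each function a rank. After a small bonus for rank is added, every concave Lipschitz score has few near-maximizers (Lemma 3.1). We use this fact twice.

First, it yields a bounded regularizer with quadratic growth in total variation. Each teacher regularizes the slice at the query together with slices at its own training points. Convex duality and the VC bound then show that independent teachers propose nearly the same *distribution* of answers. This lets us aggregate them privately.

Second, it lets us run an exponential mechanism on the union of the slices queried so far. The selected function is accurate on the hidden parts of those queries, although the curator never sees them. That is enough for it to generalize.

### Related work

The closest work is [NB20], which builds on [BTT18, DF18]. We keep its two-stage plan: answer the first queries by subsample-and-aggregate, then use them as public data for a semi-private learner in the sense of [BNS13, ABM19]. Both stages need new constructions here. An answer is now a function, and equally good teachers may all return different ones. Also, finitely many queries no longer determine a finite cover of the class.

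One could aggregate the teachers' slices with a private synthetic data algorithm [BLM20b]. The resulting bound involves the dual Littlestone dimension, which can be doubly exponential in $L$. Our regularizer avoids this.

Sharper bounds are known at the two endpoints, and we claim no improvement there. For full disclosure, see [NB20] and, for one query, the nearly tight bound of [LWY25]. For no disclosure, [GGKM21] gave the first polynomial bound, [Lyu25] improved it, and Moran and Yan [MY26] made it nearly linear.

**Other related works:** In private everlasting prediction [NNSY23], queries are hidden from other users but are seen by the curator. Yan [Yan26] studies adversarial, fully disclosed queries. Protecting only some features of a record [SKKM23, CCG+24] generalizes label privacy [CH11]. We know of no earlier characterization of learnability in that model.

Several of our ingredients have precedents. The rank is a finite version of the Cantor–Bendixson rank. It is related to the irreducible classes of [GGKM21] and the good sets of [MS14, MM22]. Selection among few near-maximizers follows the idea of the large margin mechanism [CHS14]. Correlated sampling followed by a stability test is used in [GKM21] and, for teacher ensembles, in [CCL+23]. Block et al. [BBD+24] obtain stability by regularizing on public unlabeled points.

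## 2 Preliminaries

**Notation:** An example is a pair $u=(x,w)\in U=\mathcal X\times\mathcal W$, where $x$ is the disclosed part. We take $U$ to be finite. No bound depends on its size, and Appendix B treats countable domains. We write $\Delta(\Omega)$ for the distributions on a finite set $\Omega$, and $\mathsf{TV}$ for total variation distance. If $\nu$ is a distribution over functions, $\bar\nu$ is its pointwise mean. Throughout, $\epsilon,\delta,\alpha,\beta\in(0,1/2]$, and $\tilde O$ hides polylogarithmic factors in $d,L,1/\alpha,1/\beta,1/\delta$.

**Loss classes:** A task is a nonempty class $\mathcal F\subseteq\{0,1\}^U$, where $F(u)$ is the loss of hypothesis $F$ on $u$. For a function $g$ on $U$ we write $g_x=g(x,\cdot)$, and we put $\mathcal F_x=\{F_x:F\in\mathcal F\}$. In Sections 3 and 4, $d,L\ge1$ are integers with $\mathsf{VC}(\mathcal F)\le d$ and $\mathsf{Ldim}(\mathcal F_x)\le L$ for all $x$.

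For classification, take $w=(z,y)$ and $F_h(x,w)=\mathbf 1(h(x,z)\ne y)$. This preserves both dimensions, and the slice of $F_h$ at $x$ determines the classifier $h(x,\cdot)$.

**Error and disagreement:** For $g\in\operatorname{conv}\mathcal F$, let $\mathsf{err}(g)=\mathbb E_{u\sim\mathcal D}\,g(u)$, and let $\widehat{\mathsf{err}}(g;S)$ be the average of $g$ over $S$. Put $\gamma=\inf_{F\in\mathcal F}\mathsf{err}(F)$. We write $\mathsf{dis}(F,F')=\Pr_{u\sim\mathcal D}[F(u)\ne F'(u)]$, and $\widehat{\mathsf{dis}}$ for its empirical version.

**Littlestone dimension:** The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. A class has dimension at least $j\ge1$ if some point splits it into two classes of dimension at least $j-1$. Equivalently, it realizes every branch of some complete binary tree of depth $j$ whose nodes are labeled by points. The dimension equals the optimal mistake bound in online learning [Lit88].

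**Definition 2.1 (Differential privacy).** An algorithm $M$ is $(\epsilon,\delta)$-private if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for every event $E$ and all $S,S'$ that differ in one record. Privacy is *pure* if $\delta=0$.

**Definition 2.2 (Private classification-query release with partial disclosure).** The algorithm receives $S\in U^n$. In round $j$ it receives $\tilde x_j$ and returns an answer $G_j\in\mathcal F_{\tilde x_j}$ before seeing the next query. It is an $(\epsilon,\delta,\alpha,n,m)$-PCQR algorithm if:

1. For every query sequence, $(G_1,\dots,G_m)$ is $(\epsilon,\delta)$-private with respect to $S$.
2. For every $\mathcal D$, if $S\sim\mathcal D^n$ and the pairs $(\tilde x_j,\tilde w_j)\sim\mathcal D$ are drawn independently, then
$$\mathbb E\Big[\frac1m\sum_{j=1}^m G_j(\tilde w_j)\Big]\le\gamma+\alpha .$$

Our upper bounds give a stronger guarantee. The *risk* in round $j$ is the expectation of $G_j(\tilde w_j)$ conditioned on $S$ and on all earlier rounds. An algorithm is *uniformly $(\alpha,\beta)$-accurate* if, with probability at least $1-\beta$, every risk is at most $\gamma+\alpha$.

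This implies item 2 with $\alpha+\beta$ in place of $\alpha$. By the Azuma–Hoeffding inequality, it also bounds the realized average loss by $\gamma+\alpha+\sqrt{\ln(1/\beta)/(2m)}$ with probability $1-2\beta$. The latter is the kind of guarantee considered in [NB20].

### 2.1 Results from previous work

**Fact 2.3 (VC bounds; see [AB99, BBL05]).** There is an absolute constant $c_0$ for which the following hold.

(a) If $(u_i,\xi_i)_{i\le s}$ are i.i.d. copies of a pair $(u,\xi)\in U\times[-1,1]$, then
$$\mathbb E\sup_{F\in\mathcal F}\Big(\mathbb E[\xi F(u)]-\frac1s\sum_i\xi_iF(u_i)\Big)\le c_0\sqrt{d/s}.$$

(b) On $n\ge c_0(d+\ln(1/\beta))/\alpha^2$ i.i.d. examples, with probability $1-\beta/3$, every $F\in\mathcal F$ has $|\widehat{\mathsf{err}}(F)-\mathsf{err}(F)|\le\alpha/4$.

(c) On $k\ge c_0(d\ln(1/\alpha)+\ln(1/\beta))/\alpha$ i.i.d. examples, with probability $1-\beta/3$, all $F,F'\in\mathcal F$ satisfy $\mathsf{dis}(F,F')\le2\,\widehat{\mathsf{dis}}(F,F')+\alpha/4$.

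By linearity, (a) and (b) extend to $\operatorname{conv}\mathcal F$.

**Fact 2.4 (Correlated sampling [KT02]).** For every finite $\Omega$ there are a random seed $\omega$ and a map $\mathsf{CS}$ such that $\mathsf{CS}(\nu,\omega)$ has law $\nu$ and
$$\Pr[\mathsf{CS}(\nu,\omega)\ne\mathsf{CS}(\nu',\omega)]\le2\,\mathsf{TV}(\nu,\nu')\qquad\text{for all }\nu,\nu'\in\Delta(\Omega).$$

**Fact 2.5 (Composition [DR14]).** Privacy parameters add under composition. Moreover, $k$ algorithms with parameters $\epsilon_0=\epsilon/\big(4\sqrt{2k\ln(4/\delta)}\big)$ and $\delta_0=\delta/(4k)$ compose to an $(\epsilon/2,\delta/2)$-private algorithm.

**Fact 2.6 ([ALMM19]).** There is an absolute constant $c>0$ with the following property. Suppose a possibly improper learner uses $n$ examples and is $(0.1,c/(n^2\log n))$-private. Suppose it has error at most $1/16$ with probability at least $15/16$ on every distribution realizable by a class of Littlestone dimension at least $\ell$. Then $n=\Omega(\log^*\ell)$.

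## 3 Private Release of a Partially Disclosed Query

In this section we answer a single query with a sample size polynomial in $d$ and $L$. At this stage the query itself is the only public point.

### Overview

We divide the sample among several teachers. A vote among their slices may have no winner, and releasing the slice of a random teacher is not private. We therefore ask each teacher for a distribution over functions on $\mathcal W$. We arrange for these distributions to be close to a common one, which depends only on $\mathcal D$ and the query. With correlated sampling, most teachers then cast the same vote.

Section 3.1 gives the regularizer that makes this possible. Section 3.2 describes the teachers and the aggregation.

### 3.1 From Littlestone dimension to a regularizer

The next two lemmas are proved in Appendix A. In both, $V$ is finite and $\mathcal G\subseteq\{0,1\}^V$ is nonempty with $\mathsf{Ldim}(\mathcal G)\le\ell$, where $\ell\ge1$ is an integer.

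**Lemma 3.1 (Few near-maximizers).** Let $\theta>0$ and $0<\tau\le\min\{\theta/8,(\ell+1)^{-2}\}$. Put $N=(\ell+1)(2/\tau)^\ell$. There are a class $\Omega$ with $\mathcal G\subseteq\Omega\subseteq\{0,1\}^V$ and a rank function $r:\Omega\to\{0,\dots,\ell\}$ such that:

(a) Each $f\in\Omega$ has a distribution $\rho_f\in\Delta(\mathcal G)$ with $\|\bar\rho_f-f\|_\infty\le\ell\tau$.

(b) If $q:[0,1]^V\to\mathbb R$ is convex and $2$-Lipschitz in $\|\cdot\|_\infty$, then at most $N$ functions $f\in\Omega$ satisfy
$$\theta r(f)-q(f)\ \ge\ \max_{\Omega}(\theta r-q)-\theta/2 .$$

The class $\Omega$ and the rank $r$ do not depend on $q$. They can therefore be fixed before the private data is examined.

**Lemma 3.2 (Regularizer).** For $a\in(0,1)$ there is a number $\sigma=\sigma(\ell,a)$ with $1/\sigma=O(\ell^2\log(2\ell/a)/a)$ for which the following holds. There are a class $\Omega$ with $\mathcal G\subseteq\Omega\subseteq\{0,1\}^V$ and a continuous convex function $R:\Delta(\Omega)\to[0,a]$ such that:

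(a) Each $f\in\Omega$ has a distribution $\rho_f\in\Delta(\mathcal G)$ with $\|\bar\rho_f-f\|_\infty\le a$.

(b) If $\|\lambda\|_1\le1$ and $\nu^*$ minimizes $\Gamma(\nu)=R(\nu)+\langle\lambda,\bar\nu\rangle$, then
$$\Gamma(\nu)-\Gamma(\nu^*)\ge\sigma\,\mathsf{TV}(\nu,\nu^*)^2\qquad\text{for all }\nu\in\Delta(\Omega).$$

### 3.2 A private algorithm for one query

Set $a=\alpha/27$. For each $x$, apply Lemma 3.2 to $\mathcal F_x$ with $\ell=L$. Call the results $\Omega_x$, $R_x$ and $\rho_{x,f}$. Put
$$s=\Big\lceil\frac{4c_0^2d}{\sigma^2a^4}\Big\rceil,\qquad K=\Big\lceil6+\frac6\epsilon\ln\frac1{a\delta}+\frac3a\ln\frac1\beta\Big\rceil .$$

> **Algorithm 1. $\mathcal A_{\sf Teach}$: a regularized teacher**
>
> **Input:** a block of $2s$ examples and a query $x$.
>
> 1. Let $u_1,\dots,u_s$ be the first $s$ examples. Let $x_1,\dots,x_s$ be the disclosed parts of the other $s$.
> 2. Draw $I$ uniformly from $[s]$ and overwrite $x_I$ by $x$.
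> 3. Over $g\in\operatorname{conv}\mathcal F$ and $\nu_i\in\Delta(\Omega_{x_i})$, minimize
> $$\frac1s\sum_{i=1}^s\Big(g(u_i)+\|\bar\nu_i-g_{x_i}\|_\infty+R_{x_i}(\nu_i)\Big).\tag{1}$$
> Break ties by a fixed rule that depends only on the lists $(u_i)$ and $(x_i)$.
> 4. Return $\nu_I$.

> **Algorithm 2. $\mathcal A_{\sf Slice}$: private release of one slice**
>
> **Input:** a private sample $S$ of size $2sK$ and a query $x$.
>
> 1. Split $S$ into blocks $S_1,\dots,S_K$, and let $\nu^{(t)}\leftarrow\mathcal A_{\sf Teach}(S_t,x)$.
> 2. Draw one seed $\omega$, and let $f_t=\mathsf{CS}(\nu^{(t)},\omega)$.
> 3. Let $\hat f$ be the most frequent vote, with ties broken by a fixed order. Let $C$ be its count.
> 4. If $C+\mathsf{Lap}(1/\epsilon)>2K/3$, return a draw from $\rho_{x,\hat f}$. Otherwise return a fixed member of $\mathcal F_x$.

Step 4 is a stability test of the kind used in [ST13, BTT18].

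**Theorem 3.3.** $\mathcal A_{\sf Slice}$ is $(\epsilon,\delta)$-private and uniformly $(\alpha,\beta)$-accurate for one query. It uses
$$n=O\left(\frac{dL^4\log^2(2L/\alpha)}{\alpha^6}\Big(\frac1\epsilon\log\frac1{\alpha\delta}+\frac1\alpha\log\frac1\beta\Big)\right)$$
examples.

The sample size is $2sK$. The two guarantees are Lemmas 3.4 and 3.5.

**Lemma 3.4 (Privacy of $\mathcal A_{\sf Slice}$).** For every query, $\mathcal A_{\sf Slice}$ is $(\epsilon,\delta)$-private.

*Proof.* Fix the seed and the teachers' random indices. Changing one record changes at most one vote, so $C$ has sensitivity one. If two neighboring samples give the same $\hat f$, the output is a post-processing of the Laplace mechanism.

If they give different values of $\hat f$, then $C\le K/2+1$ on both. On either sample the test then passes with probability at most $e^{-\epsilon(K/6-1)}\le\delta$. Hence the two output distributions are within total variation distance $\delta$. ∎

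**Lemma 3.5 (Accuracy of $\mathcal A_{\sf Slice}$).** With probability at least $1-\beta$ over $S\sim\mathcal D^n$, the answer $G$ to a fresh query $(x,w)\sim\mathcal D$ satisfies $\mathbb E[G(w)\mid S]\le\gamma+\alpha$.

The main step is the following claim. We first deduce the lemma from it.

**Claim 3.6.** For every $\mathcal D$ there are distributions $\nu_x^*\in\Delta(\Omega_x)$ such that
$$\mathbb E_{(x,w)\sim\mathcal D}\,\bar\nu_x^*(w)\le\gamma+a\qquad\text{and}\qquad\mathbb E\,\mathsf{TV}\big(\mathcal A_{\sf Teach}(S_1,x),\nu_x^*\big)\le a .$$
The second expectation is over $S_1\sim\mathcal D^{2s}$, an independent $x\sim\mathcal D_{\mathcal X}$, and $I$.

*Proof of Lemma 3.5.* The variables $p_t=\mathbb E[\mathsf{TV}(\nu^{(t)},\nu_x^*)\mid S_t]$ are independent, lie in $[0,1]$, and have mean at most $a$. By the Chernoff bound, their average is at most $2a$ except with probability $e^{-Ka/3}\le\beta$. Fix such an $S$.

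Let $f^*=\mathsf{CS}(\nu_x^*,\omega)$. By Fact 2.4, the expected fraction of votes that differ from $f^*$ is at most $4a$. By Markov's inequality, at least $5K/6$ votes equal $f^*$ except with probability $24a$. In that case $\hat f=f^*$, and the test fails with probability at most $e^{-\epsilon K/6}\le a$.

We can therefore couple the answer with a draw from $\rho_{x,f^*}$ so that the two differ with probability at most $25a$. Given $(x,w)$, the function $f^*$ has law $\nu_x^*$. By Lemma 3.2(a) and Claim 3.6, a draw from $\rho_{x,f^*}$ has expected loss at most $\gamma+2a$. The total is at most $\gamma+27a=\gamma+\alpha$. ∎

*Proof of Claim 3.6.* We may restrict $\mathcal X$ to the support of $\mathcal D_{\mathcal X}$. Consider the population Lagrangian
$$\mathcal L(g,\nu;\lambda)=\mathbb E_{(x,w)\sim\mathcal D}\big[g(x,w)+\langle\lambda_x,\bar\nu_x-g_x\rangle+R_x(\nu_x)\big].$$
It is minimized over $g\in\operatorname{conv}\mathcal F$ and $\nu_x\in\Delta(\Omega_x)$, and maximized over $\lambda_x\in\mathbb R^{\mathcal W}$ with $\|\lambda_x\|_1\le1$. The domains are compact and convex, and $\mathcal L$ is continuous and convex–concave. So it has a saddle point $(g^*,\nu^*;\lambda)$.

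Define
$$J(g)=\mathbb E\big[g(x,w)-\langle\lambda_x,g_x\rangle\big],\qquad\Gamma_x(\nu)=R_x(\nu)+\langle\lambda_x,\bar\nu\rangle .$$
Then $\mathcal L(g,\nu;\lambda)=J(g)+\mathbb E\,\Gamma_x(\nu_x)$. The saddle point conditions give:

- (i) $g^*$ minimizes $J$.
- (ii) For every $x$, $\nu_x^*$ minimizes $\Gamma_x$.
- (iii) For every $x$, $\langle\lambda_x,\bar\nu_x^*-g_x^*\rangle=\|\bar\nu_x^*-g_x^*\|_\infty$.

Take $g$ to be an optimal $F^*\in\mathcal F$, and take $\nu_x$ to be the point mass at $F^*_x$. This shows that the saddle value is at most $\gamma+a$. By (iii) and $R_x\ge0$, the saddle value is at least $\mathbb E\,\bar\nu_x^*(w)$. This proves the first inequality.

For the second, observe that after Step 2 the $u_i$ and $x_i$ are independent draws from $\mathcal D$ and $\mathcal D_{\mathcal X}$. They are also independent of $I$. Let $(\hat g,\hat\nu_1,\dots,\hat\nu_s)$ be the teacher's minimizer, and put
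$$\hat J(g)=\frac1s\sum_i\big(g(u_i)-\langle\lambda_{x_i},g_{x_i}\rangle\big).$$

Since $\|\lambda_x\|_1\le1$, the minimum of (1) is at least $\hat J(\hat g)+\frac1s\sum_i\Gamma_{x_i}(\hat\nu_i)$. By (iii), the value of (1) at $(g^*,\nu^*_{x_1},\dots,\nu^*_{x_s})$ equals $\hat J(g^*)+\frac1s\sum_i\Gamma_{x_i}(\nu^*_{x_i})$. Compare these two values and apply (ii), Lemma 3.2(b), and then (i):
$$\frac\sigma s\sum_i\mathsf{TV}(\hat\nu_i,\nu^*_{x_i})^2\le\hat J(g^*)-\hat J(\hat g)\le\big(\hat J(g^*)-J(g^*)\big)+\sup_g\big(J(g)-\hat J(g)\big).\tag{2}$$

The first term on the right has mean zero. We split the supremum according to the two parts of $J$. By Fact 2.3(a), the part coming from $g(u_i)$ has expectation at most $c_0\sqrt{d/s}$.

For the other part, given $x$, draw $w'$ with probability proportional to $|\lambda_x(w')|$ and set $\xi=-\|\lambda_x\|_1\operatorname{sign}\lambda_x(w')$. If $\lambda_x=0$, take any $w'$ and $\xi=0$. Then
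$$-\langle\lambda_x,g_x\rangle=\mathbb E[\xi\,g(x,w')\mid x].$$
The vectors $\lambda_x$ do not depend on the sample. So Jensen's inequality and Fact 2.3(a) bound this part by $c_0\sqrt{d/s}$ too.

Since $I$ is uniform and independent of both lists, (2) gives
$$\mathbb E\,\mathsf{TV}(\hat\nu_I,\nu^*_{x_I})^2\le\frac{2c_0}\sigma\sqrt{d/s}\le a^2 .$$
The claim follows by the Cauchy–Schwarz inequality. ∎

## 4 Privately Answering Any Number of Partially Disclosed Queries

Repeating $\mathcal A_{\sf Slice}$ for $m$ queries costs a factor of about $\sqrt m$. To remove it, we show that the disclosed parts of
$$k=\Big\lceil\frac{c_0(d\ln(1/\alpha)+\ln(1/\beta))}{\alpha}\Big\rceil$$
queries suffice to publish a hypothesis. Put
$$\ell=kL,\qquad\theta=\frac\alpha{4(\ell+1)},\qquad\tau=\frac{\alpha\beta}{32k(\ell+1)^2},\qquad N=(\ell+1)(2/\tau)^\ell .$$
The restriction of $\mathcal F$ to any $k$ slices has Littlestone dimension at most $\ell$. Indeed, running a separate optimal online learner on each slice makes at most $kL$ mistakes.

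> **Algorithm 3. $\mathcal A_{\sf Publish}$: learning from disclosed parts**
>
> **Input:** a private sample $S\in U^n$ and public points $\tilde x_1,\dots,\tilde x_k$.
>
> 1. Let $V=\{\tilde x_1,\dots,\tilde x_k\}\times\mathcal W$. Apply Lemma 3.1 to $\mathcal F|_V$ to obtain $\Omega$, $r$ and the $\rho_f$.
> 2. For $f\in[0,1]^V$, define
> $$q_S(f)=\min_{g\in\operatorname{conv}\mathcal F}\Big(\widehat{\mathsf{err}}(g;S)+2\big\|g|_V-f\big\|_\infty\Big).$$
> 3. Let $\phi_S=\theta r-q_S$ on $\Omega$, and let $B_S=\{f\in\Omega:\phi_S(f)\ge\max\phi_S-\theta/2\}$.
> 4. Draw $f\in B_S$ with probability proportional to $\exp(\epsilon n\phi_S(f)/2)$.
> 5. Draw a function from $\rho_f$, extend it to some $F\in\mathcal F$ by a fixed rule, and output $F$.

**Theorem 4.1.** Suppose that
$$n\ge\max\Big\{\frac{c_0(d+\ln(1/\beta))}{\alpha^2},\ \frac8{\epsilon\theta}\ln\frac{4N}\delta\Big\}=\tilde O\Big(\frac{d^2L^2}{\epsilon\alpha^3}\Big).$$
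Then $\mathcal A_{\sf Publish}$ is $(\epsilon,\delta)$-private for all choices of the public points. If $S\sim\mathcal D^n$ and the public points are independent draws from $\mathcal D_{\mathcal X}$, then $\mathsf{err}(F)\le\gamma+\alpha$ with probability at least $1-\beta$.

*Proof.* **Privacy.** The function $q_S$ is a partial minimum of a jointly convex function, so it is convex. It is also $2$-Lipschitz. Lemma 3.1(b) therefore gives $|B_S|\le N$ for every $S$.

Let $S,S'$ be neighbors. Then $\|\phi_S-\phi_{S'}\|_\infty\le1/n$, so every $f\in B_S\setminus B_{S'}$ satisfies
$$\phi_S(f)<\max\phi_S-\theta/2+2/n\le\max\phi_S-\theta/4 .$$
On input $S$, Step 4 thus leaves $B_S\cap B_{S'}$ with probability at most $Ne^{-\epsilon n\theta/8}\le\delta/4$. The same holds on input $S'$.

Conditioned on this intersection, the two distributions are within a factor $e^\epsilon$ at every point, as for the exponential mechanism [MT07]. Hence Step 4 is private with parameters $\epsilon$ and $(1+e^\epsilon)\delta/4\le\delta$. Step 5 is post-processing.

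**Accuracy.** For the analysis, complete the public points to independent examples $\tilde u_j=(\tilde x_j,\tilde w_j)\sim\mathcal D$. Each of them lies in $V$. With probability at least $1-\beta$, three events hold:

- The conclusion of Fact 2.3(b) holds for $S$.
- The conclusion of Fact 2.3(c) holds for $\tilde u_1,\dots,\tilde u_k$.
- $F(\tilde u_j)=f(\tilde u_j)$ for all $j$. By Lemma 3.1(a), this fails with probability at most $k\ell\tau\le\beta/3$.

Let $F^*\in\mathcal F$ be optimal. Since $F^*|_V\in\Omega$ and $f\in B_S$,
$$q_S(f)\le q_S(F^*|_V)+\theta\ell+\theta/2\le\widehat{\mathsf{err}}(F^*;S)+\alpha/4\le\gamma+\alpha/2 .$$

Let $g$ attain the minimum that defines $q_S(f)$, and write $g=\mathbb E F'$ for a random $F'\in\mathcal F$. On the completed queries,
$$\mathbb E_{F'}\,\widehat{\mathsf{dis}}(F,F')=\frac1k\sum_j|f(\tilde u_j)-g(\tilde u_j)|\le\big\|g|_V-f\big\|_\infty .$$
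Therefore
$$\mathsf{err}(F)\le\mathsf{err}(g)+\mathbb E_{F'}\,\mathsf{dis}(F,F')\le\widehat{\mathsf{err}}(g;S)+2\big\|g|_V-f\big\|_\infty+\alpha/2=q_S(f)+\alpha/2\le\gamma+\alpha .\qquad∎$$

> **Algorithm 4. $\mathcal A_{\sf All}$: answering any number of queries**
>
> **Input:** a private sample $S$ and an online sequence $\tilde x_1,\tilde x_2,\dots$
>
> 1. Set $k$ as above with $\beta/2$ in place of $\beta$. Set $\epsilon_0,\delta_0$ as in Fact 2.5.
> 2. Answer each of the first $k$ queries by $\mathcal A_{\sf Slice}$ with parameters $(\epsilon_0,\delta_0,\alpha,\beta/2)$. Use the same blocks of $S$ and fresh randomness each time.
> 3. At the end of round $k$, compute $F\leftarrow\mathcal A_{\sf Publish}(S,\tilde x_1,\dots,\tilde x_k)$ with parameters $(\epsilon/2,\delta/2,\alpha,\beta/2)$.
> 4. Answer every later query $\tilde x_j$ by $F_{\tilde x_j}$.

**Theorem 4.2.** For every number of queries, $\mathcal A_{\sf All}$ is $(\epsilon,\delta)$-private and uniformly $(\alpha,\beta)$-accurate with
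$$n=\tilde O\Big(\frac{d^2L^2}{\epsilon\alpha^3}+\frac{d^{3/2}L^4}{\epsilon\alpha^7}\Big).$$

*Proof.* Privacy follows from Lemma 3.4, Theorem 4.1 and Fact 2.5.

The good event in Lemma 3.5 depends only on $S$, so it bounds the risks of all of the first $k$ rounds at once. Every later risk equals $\mathsf{err}(F)$, which is bounded by Theorem 4.1. The total failure probability is at most $\beta$.

Step 2 uses $\tilde O(\sqrt{d/\alpha}/\epsilon+1/\alpha)$ blocks of size $\tilde O(dL^4/\alpha^6)$. This gives the second term in $n$, and Theorem 4.1 gives the first. ∎

## 5 Limits of Private Release under Partial Disclosure

We return to classification. From now on an answer may be *any* classifier $\mathcal Z\to\{0,1\}$, so the lower bounds cover improper algorithms.

Call a task *feasible* if, for all $\alpha,\epsilon$ and all sufficiently large $n$, it can be solved from $n$ examples with expected excess error $\alpha$ and $(\epsilon,n^{-3})$-privacy.

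**Theorem 5.1.** Let $\mathcal X,\mathcal Z$ be countable, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X\times\mathcal Z}$ be nonempty. The following are equivalent.

1. $\mathsf{VC}(\mathcal H)<\infty$ and $\sup_x\mathsf{Ldim}(\mathcal H_x)<\infty$.
2. Answering one query is feasible.
3. Answering $m$ queries is feasible for every $m$, with a sample size independent of $m$.
4. Agnostic learning of $\mathcal H$ is feasible when privacy is required only for neighboring samples that have the same disclosed parts.

*Proof.* Assume (1). The bounds in Section 4 are polylogarithmic in $1/\delta$, so they allow $\delta=n^{-3}$ for all large $n$. Theorem 4.2 and Appendix B give (3), and hence (2). For (4), run $\mathcal A_{\sf Publish}$ with the disclosed parts of $k$ records as the public points and the remaining records as $S$, and again use Appendix B.

Now assume (2) or (4). Take $\alpha=1/256$, $\epsilon=0.1$, and a sufficiently large $n$.

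Suppose $\mathcal H$ shatters $d$ points. Use the uniform distribution on them with a uniformly random labeling. The test point is absent from the sample with probability at least $1-n/d$. The expected error is therefore at least $(1-n/d)/2$, which forces $d\le2n$.

Next fix $x$ and restrict to samples and queries whose disclosed part is $x$. We obtain an ordinary private learner for $\mathcal H_x$. On realizable distributions, Markov's inequality shows that its error is at most $1/16$ with probability at least $15/16$. Fact 2.6 bounds $\mathsf{Ldim}(\mathcal H_x)$ by a function of $n$, and the same $n$ works for every $x$. ∎

**Necessity of polynomial dependence:** The proof shows that $n=\Omega(d)$ is needed. Stemmer and Tsfadia [ST26] construct classes of constant VC dimension whose private sample complexity grows superlinearly in the Littlestone dimension. Taking such a class as the only slice shows that a general bound must also grow at least linearly in $L$.

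With full disclosure, pure privacy allows semi-private learning of every VC class [ABM19]. One might therefore expect the equivalence of (2) and (3) to hold for pure privacy as well. It does not.

**Theorem 5.2.** For every $m$ there is a finite class with $d\le5$ and $L\le1$ that has both of the following properties.

- It has an $(\epsilon,0,1/10,n,1)$-PCQR algorithm with $n=O(1/\epsilon)$, where the constant does not depend on $m$.
- Every $(\epsilon,0,1/10,n,m)$-PCQR algorithm for it has $n\ge(m/8-2)/\epsilon$.

The class is a random-code variant of the lines class of [FX14]. The upper bound uses random hashing, as in improper learners for point functions [BKN10].

*Proof.* Let $\mathcal X=[10m^2]$ and $\mathcal Z=[p]$, where $p$ is large. For a word $c\in[p]^{\mathcal X}$, put $h_c(x,z)=\mathbf 1(z=c_x)$. Under $\mathcal D_c$, the part $x$ is uniform. With probability $1/2$ we have $z=c_x$, and otherwise $z$ is uniform on $[p]\setminus\{c_x\}$. The label is $h_c(x,z)$.

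**The class.** A *transcript* consists of queries $x_1,\dots,x_m$ and sets $B_1,\dots,B_m\subseteq[p]$, the positive sets of the answers. It *fits* $c$ if the queries are distinct and
$$\frac1m\sum_{j=1}^m\Big(\frac12\mathbf 1(c_{x_j}\notin B_j)+\frac12\cdot\frac{|B_j\setminus\{c_{x_j}\}|}{p-1}\Big)\le\frac14 .\tag{3}$$
Fix a transcript with distinct queries and take $c$ uniformly at random. The summands are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, the transcript fits $c$ with probability at most $e^{-m/8}$.

Draw $p^2$ independent uniform words. By the Chernoff bound and a union bound, some transcript fits more than a $2e^{-m/8}$ fraction of them with probability at most
$$|\mathcal X|^m\,2^{pm}\exp(-p^2e^{-m/8}/3).$$
Some two words agree in five coordinates with probability at most $p^4(|\mathcal X|/p)^5$. Both bounds tend to zero as $p\to\infty$. Fix words for which neither event occurs, and let $\mathcal H$ consist of the corresponding $h_c$.

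Every slice consists of point functions, so $L\le1$. If six points were shattered, two distinct hypotheses would share five positive points, and their words would agree in five coordinates. Hence $d\le5$.

**One query.** Train $K=\lceil900/\epsilon\rceil$ empirical risk minimizers on disjoint blocks of constant size, each with expected excess error at most $1/30$. Draw a uniformly random map $\chi:[p]\to[30]$. With probability $29/30$, choose the bucket $\chi(c_x)$, where $c$ is the word of a uniformly random teacher. Otherwise choose a uniform bucket. Answer with the indicator of the chosen bucket's preimage under $\chi$.

For fixed $\chi$, every bucket has probability at least $1/900$, and one record changes this probability by at most $1/K$. So the algorithm is $(\epsilon,0)$-private. At each $z$, the answer differs from the random teacher's prediction with probability at most $2/30$. The expected excess error is thus at most $1/10$.

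**Many queries.** The left side of (3) is the conditional expected error of the transcript under $\mathcal D_c$. By Markov's inequality, an algorithm with expected error at most $1/10$ satisfies (3) with probability at least $3/5$. The queries are distinct with probability at least $19/20$. So for every word $c$ of the class, the transcript fits $c$ with probability at least $1/2$.

Replace the sample by a fixed $S_0$. By pure privacy, applied $n$ times, the transcript still fits $c$ with probability at least $e^{-\epsilon n}/2$. Its law no longer depends on $c$. Averaging over the words gives $e^{-\epsilon n}/2\le2e^{-m/8}$, and the bound follows. ∎

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.
- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
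- [BBD+24] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probability and Statistics, 2005.
- [BKN10] A. Beimel, S. Kasiviswanathan, K. Nissim. Bounds on the sample complexity for private learning and private data release. TCC 2010.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BLM20b] O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS 2020.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- [BTT18] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.
- [CCG+24] L. Chua et al. Training differentially private ad prediction models with semi-sensitive features. 2024.
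- [CCL+23] E. Cohen et al. Hot PATE: private aggregation of distributions for diverse tasks. 2023.
- [CH11] K. Chaudhuri, D. Hsu. Sample complexity bounds for differentially private learning. COLT 2011.
- [CHS14] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS 2014.
- [DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [FX14] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.
- [GGKM21] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- [KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
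- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LWY25] B. Li, W. Wang, P. Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291.
- [Lyu25] X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076.
- [MM22] M. Malliaris, S. Moran. The unstable formula theorem revisited via algorithms. 2022.
- [MS14] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. Transactions of the AMS, 2014.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [NB20] A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT 2020.
- [NNSY23] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. arXiv:2305.09579.
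- [SKKM23] Z. Shen, A. Krishnaswamy, J. Kulkarni, K. Munagala. Classification with partially private features. 2023.
- [ST13] A. Smith, A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT 2013.
- [ST26] U. Stemmer, E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.
- [Yan26] C. Yan. Private prediction via shrinkage. arXiv:2602.05219.

## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Call $f\in\{0,1\}^V$ a *center* of a class $\mathcal B$ if some distribution $\mu$ on $\mathcal B\setminus\{f\}$ has $\|\bar\mu-f\|_\infty\le\tau$. This says that, at each point, a draw from $\mu$ disagrees with $f$ with probability at most $\tau$. A center of a subclass of $\mathcal B$ is also a center of $\mathcal B$.

Let $\mathcal G_0=\mathcal G$, and let $\mathcal G_{j+1}$ be the set of all centers of $\mathcal G_j$.

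**Step 1: the process stops.** For $T\subseteq V$, let $\mathcal G[f,T]$ be the set of members of $\mathcal G$ that agree with $f$ on $T$. We show by induction on $j$ that
$$f\in\mathcal G_j\ \text{ and }\ |T|+j\le\ell+1\quad\Longrightarrow\quad\mathsf{Ldim}(\mathcal G[f,T])\ge j .$$

For $j=0$, the class contains $f$. For $j\ge1$ we have $(|T|+1)\tau<1$. By a union bound, some $f'\in\mathcal G_{j-1}\setminus\{f\}$ agrees with $f$ on $T$. Choose $v$ with $f'(v)\ne f(v)$. By another union bound, some $f''\in\mathcal G_{j-1}$ agrees with $f$ on $T\cup\{v\}$.

The point $v$ splits $\mathcal G[f,T]$ into $\mathcal G[f',T\cup\{v\}]$ and $\mathcal G[f'',T\cup\{v\}]$. Both have dimension at least $j-1$, which completes the induction. Taking $T=\emptyset$ shows that $\mathcal G_{\ell+1}=\emptyset$.

Define
$$\Omega=\mathcal G_0\cup\dots\cup\mathcal G_\ell,\qquad r(f)=\max\{j:f\in\mathcal G_j\}.$$
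Composing the distributions that witness successive centers shows that each $f\in\mathcal G_j$ is within $j\tau$ of $\operatorname{conv}\mathcal G$. This proves (a).

Since $(\ell+1)\ell\tau<1$, part (a) implies that any $\ell+1$ values of a member of $\Omega$ are matched by a member of $\mathcal G$. A tree of depth $\ell+1$ shattered by $\Omega$ would thus be shattered by $\mathcal G$. Hence $\mathsf{Ldim}(\Omega)\le\ell$.

**Step 2: a class without a center is small.** We show by induction that if $\mathsf{Ldim}(\mathcal B)\le j$ and $\mathcal B$ has no center, then $|\mathcal B|\le(2/\tau)^j$. This is clear when $|\mathcal B|\le1$, which covers $j=0$.

Otherwise, each point $v$ splits $\mathcal B$ into two parts, and at least one has dimension at most $j-1$. So we can choose $f\in\{0,1\}^V$ such that every class
$$\mathcal B_v=\{g\in\mathcal B:g(v)\ne f(v)\}$$
has dimension at most $j-1$. These classes have no center, so $|\mathcal B_v|\le(2/\tau)^{j-1}$.

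The uniform distribution on $\mathcal B\setminus\{f\}$ does not make $f$ a center. Hence some $v$ has
$$|\mathcal B_v|>\tau(|\mathcal B|-1)\ge\tau|\mathcal B|/2 .$$
The bound follows.

**Step 3: proof of (b).** Let $M=\max_\Omega(\theta r-q)$. Suppose that more than $N$ functions have value at least $M-\theta/2$. Then more than $(2/\tau)^\ell$ of them have the same rank $j$. By Step 2, these have a center $f$, witnessed by a distribution $\mu$.

We have $f\in\mathcal G_{j+1}$, so $f\in\Omega$ and $r(f)\ge j+1$. The Lipschitz bound and convexity give
$$q(f)\le q(\bar\mu)+2\tau\le\mathbb E_{g\sim\mu}\,q(g)+\theta/4\le\theta j-M+3\theta/4 .$$
Thus $\theta r(f)-q(f)\ge M+\theta/4$, contradicting the definition of $M$. ∎

*Proof of Lemma 3.2.* Apply Lemma 3.1 with $\theta=a/(\ell+1)$ and $\tau=a/(8(\ell+1)^2)$. Part (a) holds because $\ell\tau\le a$. Put
$$\eta=\frac\theta{2\ln(N+1)},\qquad\sigma=\frac\eta4,\qquad\psi(t)=\int_0^t\ln(1+Ny)\,dy,$$
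and define
$$R(\nu)=\sum_{f\in\Omega}\Big(\eta\,\psi(\nu_f)+\theta\,(\ell-r(f))\,\nu_f\Big).$$

On $[0,1]$ we have $0\le\eta\psi'\le\theta/2$ and $\psi''(t)=1/(t+1/N)$. So $R$ is convex, and $0\le R\le\theta/2+\theta\ell\le a$. The bound on $1/\sigma$ follows from $\ln(N+1)=O(\ell\log(2\ell/a))$.

For (b), let $b_f=\theta(\ell-r(f))+\langle\lambda,f\rangle$. The partial derivative of $\Gamma$ in coordinate $f$ lies in $[b_f,b_f+\theta/2]$. A minimizer over the simplex is supported on the coordinates with the smallest partial derivative. Hence every $f$ in the support of $\nu^*$ has $b_f\le\min b+\theta/2$. By Lemma 3.1(b) with $q=\langle\lambda,\cdot\rangle$, this support has at most $N$ elements.

Let $P=\{f:\nu_f^*>\nu_f\}$. It is contained in the support of $\nu^*$, so $\sum_{f\in P}(\nu_f^*+1/N)\le2$.

Expand $\Gamma$ at $\nu^*$. The first-order term is nonnegative by optimality, and the remainder in each coordinate is nonnegative by convexity. Keeping only the coordinates in $P$ and using the Cauchy–Schwarz inequality gives
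$$\Gamma(\nu)-\Gamma(\nu^*)\ge\frac\eta2\sum_{f\in P}\frac{(\nu_f^*-\nu_f)^2}{\nu_f^*+1/N}\ge\frac\eta4\Big(\sum_{f\in P}(\nu_f^*-\nu_f)\Big)^2=\sigma\,\mathsf{TV}(\nu,\nu^*)^2 .\qquad∎$$

## B Countable domains

We extend the expected-error guarantees used in Theorem 5.1. Fix $n$ and $m$, and exhaust $\mathcal X\times\mathcal Z$ by increasing finite product sets. Restriction does not increase $d$ or $L$. So each restriction has an algorithm $\mathcal A_t$ with the same parameters. Extend its answers by zero to all of $\mathcal Z$.

There are countably many inputs, each consisting of a sample and a query sequence. The output space $(\{0,1\}^{\mathcal Z})^m$ is compact and metrizable. A diagonal argument gives a subsequence along which the output laws converge weakly for every input.

The privacy inequalities pass to the limit on cylinder sets, and then to all Borel sets by approximation. The law of the first $j$ answers still does not depend on later queries. The limit can therefore be implemented online by conditional sampling.

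Finally, let $\mathcal D_t$ be $\mathcal D$ conditioned on the $t$-th finite domain. It converges to $\mathcal D$ in total variation, so its approximation error converges to $\gamma$. For fixed test examples, the average loss is a bounded continuous function of the answers. By dominated convergence, the guarantee of $\mathcal A_t$ on $\mathcal D_t$ passes to the limit algorithm on $\mathcal D$. The same argument, with output space $\{0,1\}^{\mathcal X\times\mathcal Z}$, applies to $\mathcal A_{\sf Publish}$.
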